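# A short proof of the equivalence of CP formulations and relaxations of mixed-binary QPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a mixed-binary QP whose linear constraints are feasible and bound every binary variable by one. Bomze, Cheng, Dickinson and Lisser showed that eight completely positive formulations of such a problem have the same feasible set, as do their eight doubly nonnegative relaxations. We derive this theorem from one matrix identity and one explicit point of the underlying polyhedron. The proof uses no spectral or rank-one decomposition, no recession cone and no case distinction. Under the same assumptions, we also give short proofs of their comparison of the dual problems and their criteria for Slater's condition.

**Keywords** Copositivity · Completely positive · Doubly nonnegative · Quadratic optimization · Reformulations

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

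## 1 Introduction

### 1.1 Motivation and basic ideas

Copositive optimization (CP) trades a nonconvex quadratic problem for a linear problem over a convex matrix cone. Following Shor [14], one replaces products of variables by the entries of a symmetric matrix. Burer [3] proved that, under the key assumption (1) below, this preserves the optimal value of a mixed-binary QP if the matrix is required to be completely positive. Requiring only that it be positive-semidefinite (psd) and entrywise nonnegative gives a tractable relaxation.

The lifted constraints can be written in several ways. They can be aggregated [1,12], and the linear ones can be eliminated by facial reduction [4,8]. Bomze, Cheng, Dickinson and Lisser [2] compare four versions of the linear constraints and two of the binary constraints. Their central result [2, Theorems 1 and 2] says that, if the linear constraints are feasible and (1) holds, all eight combinations define the same set over either cone.

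This note gives a simpler proof of that result. The idea is to work only with the columns of the lifted matrix and never to decompose it. The columns satisfy the homogenized linear constraints, which gives the reduced form of the matrix by a formula. If an individual binary constraint failed, one column could be completed to a point contradicting (1).

Section 2 contains the proof and compares it with earlier arguments. Section 3, which is not needed for the main theorem, proves the results of [2] on the duals of these formulations (Lemma 5 and Theorems 4 and 5 there). No result of [2] is used. All numbering and comparisons refer to the preprint version of [2].

### 1.2 Further notation and terminology

We write $[1:n]=\{1,\dots,n\}$. Coordinates in $\mathbb R^{n+1}$ are indexed from $0$, with unit vectors $e_0,\dots,e_n$. The space $\mathcal S^d$ of symmetric matrices of order $d$ carries the inner product $\langle S,Z\rangle=\operatorname{trace}(SZ)$. It contains the psd cone $\mathcal S^d_+$, the cone $\mathcal N^d$ of entrywise nonnegative matrices, and the closed convex cones

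$$\mathcal{CP}^d=\operatorname{conv}\{uu^\top:u\in\mathbb R^d_+\}\ \subseteq\ \mathcal{DNN}^d=\mathcal S^d_+\cap\mathcal N^d .$$

The dual of a cone $\mathcal K$ is $\mathcal K^*=\{S:\langle S,Z\rangle\ge0\text{ for all }Z\in\mathcal K\}$. The dual of $\mathcal{CP}^d$ is the copositive cone, and the dual of $\mathcal{DNN}^d$ is $\mathcal S^d_++\mathcal N^d$.

### 1.3 Setup and variants of the CP formulation

Given $Q\in\mathcal S^n$, vectors $c,a_1,\dots,a_m\in\mathbb R^n$, $b\in\mathbb R^m$ and a set $B\subseteq[1:n]$, put

$$\mathcal Z=\{x\in\mathbb R^n_+:a_i^\top x=b_i\text{ for }i\in[1:m]\}$$

and consider

$$\inf\{x^\top Qx+2c^\top x:\ x\in\mathcal Z,\ x_j\in\{0,1\}\text{ for }j\in B\}. \tag{P}$$

Our only assumption, in force throughout, is

$$\mathcal Z\ne\emptyset,\qquad\text{and}\qquad v_j\le1\ \text{ for all }v\in\mathcal Z,\ j\in B. \tag{1}$$

Let $M$ be the matrix with rows $h_i^\top=(-b_i,\ a_i^\top)$. Then $v\in\mathcal Z$ exactly when $\binom1v$ is a nonnegative vector in $\ker M$. Fix $\bar v\in\mathcal Z$ and put $w=\binom1{\bar v}$.

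Let $V\in\mathbb R^{(n+1)\times r}$ be any matrix whose columns form a basis of $\ker M$, and let $V^+=(V^\top V)^{-1}V^\top$, so that $V^+V=I$. The setting of [2] is the special case in which $\bar v$ is strictly positive, the $a_i$ are linearly independent, $r=n+1-m$, and $V$ is the basis matrix called $\mathsf B$ there.

We always partition $Z\in\mathcal S^{n+1}$ as $Z=\begin{pmatrix}x_0&x^\top\\x&X\end{pmatrix}$. The subspaces to be compared are

$$\begin{aligned}
\mathcal L_1&=V\mathcal S^rV^\top,\\
\mathcal L_2&=\{Z:\ a_i^\top x=b_ix_0,\ \ a_i^\top X=b_ix^\top\text{ for }i\in[1:m]\},\\
\mathcal L_3&=\{Z:\ a_i^\top x=b_ix_0,\ \ a_i^\top Xa_i=b_i^2x_0\text{ for }i\in[1:m]\},\\
\mathcal L_4&=\{Z:\ \textstyle\sum_{i=1}^m(a_i^\top Xa_i-2b_ia_i^\top x+b_i^2x_0)=0\},\\
\mathcal B_1&=\{Z:\ X_{jj}=x_j\text{ for }j\in B\},\\
\mathcal B_2&=\{Z:\ \textstyle\sum_{j\in B}(X_{jj}-x_j)=0\}.
\end{aligned}$$

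Multiplying out the blocks gives

$$\mathcal L_2=\{Z:MZ=0\},\qquad \mathcal L_4=\{Z:\textstyle\sum_i h_i^\top Zh_i=0\}. \tag{2}$$

With $C=\begin{pmatrix}0&c^\top\\c&Q\end{pmatrix}$, the eight formulations over a cone $\mathcal K$ are

$$\inf\{\langle C,Z\rangle:\ x_0=1,\ Z\in\mathcal B_k\cap\mathcal L_l\cap\mathcal K\},\qquad k\in[1:2],\ l\in[1:4]. \tag{3}$$

## 2 Reformulation

Subsections 2.1 and 2.2 contain the entire proof of the main theorem. Subsection 2.3 applies it to the problems (3), and Subsection 2.4 discusses earlier proofs.

### 2.1 Linear constraints: one identity

**Theorem 1** *We have $\mathcal L_1=\mathcal L_2\subseteq\mathcal L_3\subseteq\mathcal L_4$, and $\mathcal L_l\cap\mathcal S^{n+1}_+=V\mathcal S^r_+V^\top$ for every $l\in[1:4]$.*

*Proof.* Since $MV=0$, we have $V\mathcal S_+^rV^\top\subseteq\mathcal L_1\subseteq\mathcal L_2$, and substitution gives $\mathcal L_2\subseteq\mathcal L_3\subseteq\mathcal L_4$.

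If $Z\in\mathcal L_2$, its columns lie in $\ker M=\operatorname{range}V$, on which $VV^+$ is the identity. Thus $Z=VV^+Z$, and by symmetry $Z=Z(VV^+)^\top$. Together these give

$$Z=V\,\big(V^+Z(V^+)^\top\big)\,V^\top\in\mathcal L_1. \tag{4}$$

If $Z\in\mathcal L_4$ is psd, every term $h_i^\top Zh_i$ in (2) is zero. So $h_i$ minimizes $u\mapsto u^\top Zu$, and the gradient $2Zh_i$ vanishes. Hence $Z\in\mathcal L_2$, and (4) exhibits $Z$ as an element of $V\mathcal S^r_+V^\top\subseteq\mathcal S^{n+1}_+$. □

### 2.2 Binary constraints: one point

**Lemma 1** *Assume (1). If $u\in\mathbb R^{n+1}_+$ and $Mu=0$, then $u_j\le u_0$ for all $j\in B$.*

*Proof.* Suppose $u_j>u_0$, and scale $u$ so that $u_0<1<u_j$. Then $u+(1-u_0)w$ is a nonnegative vector in $\ker M$ whose $0$th entry is $1$ and whose $j$th entry exceeds $1$. This contradicts (1). □

**Theorem 2** *Assume (1). We have $\mathcal B_1\subseteq\mathcal B_2$, and for every $\mathcal K\subseteq\mathcal{DNN}^{n+1}$ the set $\mathcal B_k\cap\mathcal L_l\cap\mathcal K$ is independent of $k\in[1:2]$ and $l\in[1:4]$. In particular, this holds for $\mathcal K=\mathcal{CP}^{n+1}$ and $\mathcal K=\mathcal{DNN}^{n+1}$.*

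*Proof.* Summation gives $\mathcal B_1\subseteq\mathcal B_2$, and by Theorem 1 we may take $l=2$. Let $Z\in\mathcal B_2\cap\mathcal L_2\cap\mathcal K$. For $j\in B$, Lemma 1 applied to the column $Ze_j$ gives $X_{jj}-x_j\le0$. These numbers sum to zero, so they all vanish and $Z\in\mathcal B_1$. □

### 2.3 Optimization problems: exactness

By Theorem 2, the eight problems (3) over either cone are the same problem. To identify the completely positive optimal value, [2] quotes Burer's theorem. For completeness we include a proof, which is essentially Burer's [3] in homogeneous form; see also [11].

**Corollary 1** *Assume (1). For $\mathcal K=\mathcal{CP}^{n+1}$, every problem (3) has the same optimal value $\nu\in[-\infty,\infty]$ as (P).*

*Proof.* A feasible $x$ of (P) gives the feasible matrix $\binom1x\binom1x^\top$ with the same objective value. Conversely, let $Z=\sum_u uu^\top$ be feasible for (3), the sum being over finitely many nonnegative vectors. We show that $\langle C,Z\rangle\ge\nu$.

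Since $Z\in\mathcal L_4\cap\mathcal B_2$ and $x_0=1$, we have

$$\sum_u\|Mu\|^2=0,\qquad \sum_u\sum_{j\in B}u_j(u_0-u_j)=0,\qquad \sum_u u_0^2=1 .$$

Thus each $u$ satisfies $Mu=0$ and, by Lemma 1, $u_j\in\{0,u_0\}$ for $j\in B$. Each $u$ with $u_0>0$ therefore equals $u_0\binom1v$ with $v$ feasible for (P). There is at least one such vector, say $\hat u$, so $\nu<\infty$.

We may suppose $\nu>-\infty$. Then $u^\top Cu\ge\nu u_0^2$ whenever $u_0>0$. If $u_0=0$, then $u$ vanishes on $B$, so the same inequality holds for $u+\varepsilon\hat u$ with $\varepsilon>0$, and hence for $u$. Summing over $u$ gives $\langle C,Z\rangle\ge\nu$. □

### 2.4 Comparison to previous results

Theorems 1 and 2 contain every assertion of [2, Theorems 1 and 2]. The proof in [2] is the only earlier proof of the whole statement that we know. It is already elementary, and we keep its plan of first reducing to $\mathcal L_2$ and then summing the inequalities $X_{jj}\le x_j$. The steps are simplified as follows.

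| Step | In [2] | Here |
|---|---|---|
| $\mathcal L_2\subseteq\mathcal L_1$ | Orthonormal eigendecomposition, with each eigenvector pulled back to $\mathbb R^r$ | Identity (4) |
| $\mathcal L_4\cap\mathcal S_+^{n+1}\subseteq\mathcal L_1$ | A second decomposition, with each factor pulled back | A vanishing gradient, then (4) |
| The reduced matrix is psd | A separate rank argument | Visible in (4) |
| $X_{jj}\le x_j$ | Two cases, one requiring the recession cone and a limit | The point $u+(1-u_0)w$ |

The linear algebra in Theorem 1 is standard. The implication from the squared constraints to $MZ=0$ goes back at least to [4], and their aggregation appears in [1,12]. For psd $Z$ and orthonormal $V$, identity (4) is the usual facial reduction formula, see e.g. [5, Section 4.2]. A dual form is [10, Lemma 3.1], attributed there to Hou, Tang and Toh. Since the formula needs only symmetry, a single application settles the first three rows of the table.

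These facts concern the linear constraints alone and do not give Theorem 2. Viewing the columns of a lifted matrix as points of a homogenized cone goes back to Lovász and Schrijver [13], and also underlies [2, Lemma 1]. There a column is normalized by *dividing* by its leading entry, which fails when that entry is zero and forces the second case. Lemma 1 reaches leading entry one by *adding* a multiple of $w$, which works equally well when the entry is zero.

## 3 Duality

We now treat the dual problems. Besides the facts in Subsection 1.2, we quote only Farkas' lemma: if $g^\top u\ge0$ for all $u\ge0$ with $Mu=0$, then $g=M^\top\lambda+s$ for some $\lambda$ and some $s\ge0$.

### 3.1 Conic optimization

The following is a conic form of the classical lemma of Finsler [9] and Debreu [7], with the usual compactness proof. For our purposes it replaces the duality theory of [2, Subsection 3.1].

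**Lemma 2** *Let $\mathcal K\subseteq\mathcal S^d$ be a closed convex cone, $H\in\mathcal K^*$ and $\mathcal F=\{Z\in\mathcal K:\langle H,Z\rangle=0\}$. Let $\mathcal U$ be a subspace with $H\in\mathcal U\subseteq\mathcal F^\perp$. For $G\in\mathcal S^d$ the following are equivalent:*

*(i) $G+tH\in\operatorname{int}\mathcal K^*$ for some $t\in\mathbb R$;*

*(ii) $G\in\operatorname{int}(\mathcal U+\mathcal K^*)$;*

*(iii) $\langle G,Z\rangle>0$ for all $Z\in\mathcal F\setminus\{0\}$.*

*Proof.* (i)⇒(ii): The open set $-tH+\operatorname{int}\mathcal K^*$ contains $G$ and lies in $\mathcal U+\mathcal K^*$.

(ii)⇒(iii): Given $Z\in\mathcal F\setminus\{0\}$, choose $\varepsilon>0$ with $G-\varepsilon Z\in\mathcal U+\mathcal K^*$. Pairing with $Z$ gives $\langle G,Z\rangle\ge\varepsilon\|Z\|^2$.

(iii)⇒(i): The compact sets $\{Z\in\mathcal K:\|Z\|=1,\ \langle G+tH,Z\rangle\le0\}$ shrink as $t$ grows. A common point would lie in $\mathcal F$ and violate (iii), so one of them is empty. For that $t$, compactness gives $\delta>0$ with $\langle G+tH,Z\rangle\ge\delta\|Z\|$ on $\mathcal K$. Hence the ball of radius $\delta$ about $G+tH$ lies in $\mathcal K^*$. □

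### 3.2 The mixed-binary problems

Let $\mathcal K$ be $\mathcal{CP}^{n+1}$ or $\mathcal{DNN}^{n+1}$, and put $E=e_0e_0^\top$. The dual of (3) is

$$\sup\{y:\ C-yE\in\mathcal D_{kl}\},\qquad \mathcal D_{kl}=\mathcal B_k^\perp+\mathcal L_l^\perp+\mathcal K^*. \tag{5}$$

Substituting $Z=VYV^\top$ with $Y\in\mathcal S^r_+$ in the doubly nonnegative relaxation gives a smaller problem. With $\Phi(S)=V^\top SV$, its dual is

$$\sup\{y:\ \Phi(C-yE)\in\mathcal R_k\},\qquad \mathcal R_k=\Phi(\mathcal B_k^\perp+\mathcal N^{n+1})+\mathcal S^r_+. \tag{6}$$

These are problems (23), (24) and (30) of [2]. As there, *Slater's condition* means that for some $y$ the constrained matrix lies in the interior of $\mathcal D_{kl}$, respectively $\mathcal R_k$.

**Lemma 3** *Assume (1). Then:*

*(a) $\mathcal B_2^\perp\subseteq\mathcal B_1^\perp$ and $\mathcal L_4^\perp\subseteq\mathcal L_3^\perp\subseteq\mathcal L_2^\perp=\mathcal L_1^\perp$;*

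*(b) $\mathcal L_1^\perp+\mathcal S^{n+1}_+=\Phi^{-1}(\mathcal S^r_+)$, and for $\mathcal K=\mathcal{DNN}^{n+1}$ also $\mathcal D_{k1}=\Phi^{-1}(\mathcal R_k)$;*

*(c) $\mathcal D_{12}=\mathcal D_{22}$ for both choices of $\mathcal K$.*

*Proof.* (a) Take orthogonal complements in the inclusions of Theorems 1 and 2.

(b) Since $\langle\Phi(S),Y\rangle=\langle S,VYV^\top\rangle$, we have $\ker\Phi=\mathcal L_1^\perp$. Since $\Phi((V^+)^\top YV^+)=Y$, the map $\Phi$ is surjective and $\Phi(\mathcal S^{n+1}_+)=\mathcal S^r_+$. Now apply $\Phi^{-1}(\Phi(\mathcal A))=\mathcal A+\ker\Phi$ to $\mathcal A=\mathcal S_+^{n+1}$ and to $\mathcal A=\mathcal B_k^\perp+\mathcal N^{n+1}+\mathcal S_+^{n+1}$.

(c) The matrices $N_j=(e_0-e_j)e_j^\top+e_j(e_0-e_j)^\top$, $j\in B$, span $\mathcal B_1^\perp$, and their sum $N$ spans $\mathcal B_2^\perp$. Lemma 1 and Farkas' lemma give $e_0-e_j=M^\top\lambda+s$ with $s\ge0$. Therefore

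$$N_j=(M^\top\lambda e_j^\top+e_j\lambda^\top M)+(se_j^\top+e_js^\top)\in\mathcal L_2^\perp+\mathcal N^{n+1}\subseteq\mathcal D_{22}.$$

The convex cone $\mathcal D_{22}$ then also contains $-N_j=-N+\sum_{i\in B\setminus\{j\}}N_i$. So it contains $\mathcal B_1^\perp$, and hence $\mathcal D_{12}$. The reverse inclusion follows from (a). □

Unlike the proof of [2, Lemma 5], this argument takes no closures, so it needs no results on the closedness of these sums of cones.

Let $J$ be the set of indices $j$ for which $v_j$ is unbounded over $v\in\mathcal Z$. By (1), $J\cap B=\emptyset$. Write $\widetilde Q$ and $\widetilde a_i$ for the restrictions of $Q$ and $a_i$ to the indices in $J$.

**Theorem 3** *Assume (1), and let $k\in[1:2]$ and $l\in[1:4]$.*

*(a) If $\mathcal Z$ is bounded, Slater's condition holds for (5) with either cone, and for (6).*

*(b) If $\mathcal Z$ is unbounded, it holds for (5) with $\mathcal K=\mathcal{CP}^{n+1}$ exactly when $z^\top\widetilde Qz>0$ for every nonzero $z\in\mathbb R_+^{|J|}$ orthogonal to all $\widetilde a_i$.*

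*(c) If $\mathcal Z$ is unbounded, it holds for (5) with $\mathcal K=\mathcal{DNN}^{n+1}$, and likewise for (6), exactly when*

$$\widetilde Q\in\operatorname{int}\big(\mathcal S_+^{|J|}+\mathcal N^{|J|}+\operatorname{span}\{\widetilde a_i\widetilde a_i^\top:i\in[1:m]\}\big).$$

*Proof.* The surjective linear map $\Phi$ is continuous and open, so taking preimages under it commutes with taking interiors. By Lemma 3(b), it therefore suffices to treat (5).

Take $H=E+M^\top M\in\mathcal K^*$ in Lemma 2, so that $\mathcal F=\{Z\in\mathcal K\cap\mathcal L_4:x_0=0\}$. For $Z\in\mathcal F$, semidefiniteness gives $x=0$, and Theorem 1 gives $MZ=0$. Each column $z$ of $X$ thus satisfies $\bar v+tz\in\mathcal Z$ for all $t\ge0$, so it vanishes outside $J$. By symmetry, $Z$ vanishes outside $J\times J$. In particular, $\mathcal F\subseteq\mathcal B_1\cap\mathcal L_2$.

The subspace $\mathcal U=\mathbb RE+\mathcal B_k^\perp+\mathcal L_l^\perp$ therefore lies in $\mathcal F^\perp$. It contains $H$ because $M^\top M\in\mathcal L_4^\perp\subseteq\mathcal L_l^\perp$. For $G=C$, condition (i) implies Slater's condition with $y=-t$, and Slater's condition implies (ii). So Slater's condition is equivalent to (iii).

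If $\mathcal Z$ is bounded, then $J=\emptyset$ and $\mathcal F=\{0\}$, which proves (a). Otherwise, let $\widetilde{\mathcal K}$ be the cone of the same type as $\mathcal K$ and of order $|J|$, and put $\widetilde H=\sum_i\widetilde a_i\widetilde a_i^\top$. Both types of cone are preserved by taking principal submatrices and by padding with zeros. Hence (iii) reads

$$\langle\widetilde Q,W\rangle>0\quad\text{for all }W\in\widetilde{\mathcal K}\setminus\{0\}\text{ with }\langle\widetilde H,W\rangle=0 .$$

In the completely positive case, these $W$ are exactly the nonempty sums of matrices $zz^\top$ with $z$ as in (b). This proves (b).

In the doubly nonnegative case, each such $W$ is psd and so is orthogonal to every $\widetilde a_i\widetilde a_i^\top$. Then (c) is the equivalence (ii)⇔(iii) of Lemma 2, applied to $\widetilde{\mathcal K}$, $\widetilde H$, $\widetilde Q$ and the subspace $\operatorname{span}\{\widetilde a_i\widetilde a_i^\top:i\in[1:m]\}$. □

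For bounded $\mathcal Z$, a Slater point for the dual of Burer's formulation is obtained in [6, Theorem 3(a)] by adding a large multiple of a matrix similar to $H$. A recession argument similar to ours appears in [15, Proposition 5.1].

## 4 Conclusion and outlook

Under assumption (1), the equivalence of the eight formulations rests on identity (4) and Lemma 1. Adding Farkas' lemma and one compactness argument gives the comparison of the duals and the criteria for Slater's condition.

Theorem 2 applies unchanged to any outer approximation of $\mathcal{CP}^{n+1}$ contained in $\mathcal{DNN}^{n+1}$. It does not answer the question raised in [2] of whether the linear constraints can also reduce the order of the psd blocks at higher levels of approximation hierarchies.
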